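# Limits of Time Based Joint Tracking in Point-Foot Walking Robots: A Lower Bound on the Foot Strike Speed at High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walking robots often track joint trajectories indexed by the time since the last foot strike. Kolathaya, Reher and Ames obtained input to state stability for such tracking from a stable hybrid zero dynamics, assuming that the gains can make the deviation from a state based controller small. This paper establishes a limit to that approach. For rigid point-foot bipeds with instantaneous double support, planar or spatial, we compute the product of the step-to-step multipliers of the unactuated motion under fast joint tracking. It depends only on the state at foot strike. If its modulus exceeds one, PD control with fixed gain matrices, scaled high enough, expels almost every initial state from a fixed neighborhood of the gait. This gives an explicit lower bound on the speed at which the foot must hit the ground. For nondegenerate planar gaits the condition is sharp, up to an arbitrarily small change of the reference. We also construct a two-link gait on a ramp that is stable on its zero dynamics and unstable for every pair of PD gains. Under a rank condition, planar robots with more joints can evade the bound by using coupled gains that overshoot.

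## I. Introduction

The method of hybrid zero dynamics (HZD) indexes the desired joint motion by a function of the configuration. A stable orbit of the reduced dynamics then becomes a stable gait once the outputs converge fast enough [2], [3]. On hardware, this phase variable is often replaced by a clock that restarts with each step, and model based feedback is replaced by PD control.

Kolathaya, Reher and Ames [1], building on [4], treat both replacements as a disturbance $d$ added to the state based controller. Their main theorem gives exponential input to state stability (e-ISS) when $d$ is small. Their Assumption 2 states that tuning the gains makes $d$ as small as desired. Kolathaya [5] later proved ultimate boundedness for high gain PD control with a state based phase. It is natural to ask whether high gain also suffices with a clock.

The closest earlier work concerns particular models. Wisse, Atkeson and Kloimwieder [7] and Hobbelen and Wisse [8] found that a timed swing leg gives stable walking for a range of retraction speeds. Wang and Chevallereau [9] showed that the stability of time based tracking for a planar five-link robot depends on the reference. Aoi and Tsuchiya [10] analyzed clock resetting in a simple walker. So the importance of the final swing motion is known. To our knowledge, no condition on the strike state alone has been proved for general point-foot robots, or shown to be sharp.

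The main contribution of this paper is such a condition. In the plane it reads $|\mathcal D|\le1$, where

$$
\mathcal D=\frac{I_c}{I^+I^-}\left(I_c-\frac{L(\sigma^+-mHv_x)}{\nu}\right).\tag{1}
$$

Here $v_x$ and $\nu$ are the forward and downward velocities of the landing foot, $L$ is the step length, $m$ is the mass and $H$ is the height of the center of mass. The angular momentum about the new foot is $\sigma^+$, and $I^\pm,I_c$ are inertias of the strike posture. The condition is necessary for stable walking under high gain tracking, whatever the stability of the HZD. When $LI_c\sigma^+\ne0$, it excludes soft landings.

The tools are standard: angular momentum about the contact point [2], the mechanical connection [11], Liouville's theorem and singular perturbation theory [12].

Section II recalls ISS, and Section III describes the model and the controllers. Section IV derives (1) and its spatial version. Section V proves the lower bound. Section VI treats sharpness and other choices of gains, and Section VII concludes.

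## II. Preliminaries on Input to State Stability

Let $x_i$ be the state just before the $i$-th foot strike. The Poincaré map $P$ sends $x_i$ to $x_{i+1}$. The eigenvalues of its derivative at a fixed point are the *multipliers*.

**Definition 1.** A fixed point $x^*$ is *e-ISS* if there are $C>0$, $\lambda\in(0,1)$ and $\iota\in\mathcal K_\infty$ such that

$$
|x_i-x^*|\le C\lambda^i|x_0-x^*|+\iota(\|d\|_\infty)
$$

for all $x_0$ near $x^*$ and all sufficiently small torque disturbances $d$.

For smooth dynamics and a transversal strike, a fixed point with all multipliers inside the unit circle is e-ISS. Indeed, $P$ is a contraction in a suitable norm, and a disturbance changes it by $O(\|d\|_\infty)$. See [6] for the corresponding statement about orbits.

## III. Robot Walking Model and Control

### A. Hybrid walking model

The robot is a tree of rigid links with total mass $m$, actuated joint coordinates $\phi$, and two point feet. The ground is a plane with upward unit normal $n$, and gravity is a constant vector $\mathbf g$. The stance foot is a free pivot.

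Let $\theta\in\mathbb R^r$ be coordinates for the orientation of one link, with angular velocity $E(\theta)\dot\theta$. Thus $r=1$ in the plane and $r=3$ in space. Put $q=(\theta,\phi)$. Relative to the stance foot, let $p(q)$ be the center of mass, $I(q)$ the inertia with the joints locked, and $\sigma$ the angular momentum. Define $A(q)$ by $\sigma=IE(\dot\theta+A\dot\phi)$. The dynamics are

$$
\dot\theta=(IE)^{-1}\sigma-A\dot\phi,\qquad \dot\sigma=m\,p\times\mathbf g,\tag{2}
$$

$$
\mathcal M(q)\ddot\phi+N(q,\sigma,\dot\phi)=u.\tag{3}
$$

Here $\mathcal M$ is a Schur complement of the positive definite inertia matrix, and $N$ is smooth and at most quadratic in $\dot\phi$. Write $z=(\theta,\sigma)$ and $x=(z,\phi,\dot\phi)$. In the plane, $E=1$, the functions $I,A$ depend only on $\phi$, and tipping forward counts as positive rotation.

Foot strike is the usual instantaneous plastic impact [2]. The impact map $\Delta$ keeps the posture, acts linearly on velocities and conserves angular momentum about the new foot. It then relabels the legs by a symmetry of the robot.

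A *gait* is a smooth solution on $[0,T]$ that runs from $\Delta(x^*)$ to a state $x^*$ at which the swing foot meets the ground with downward speed $\nu>0$. Nearby steps end at the first zero of the foot height in a fixed small time window around $T$. As in the local analysis of [1], limits on friction, torque and ground clearance are not imposed. This model is the case of one domain and no velocity output in the framework of [1].

**Strike data.** The following quantities are evaluated at $x^*$, before relabeling. Superscripts $-$ and $+$ on $p,I,\sigma$ refer to the old and the new foot. Let $\ell=p^--p^+$ be the step vector and $v$ the velocity of the landing foot, so that $\nu=-n\cdot v$. With $I_0$ the locked inertia about the center of mass, set

$$
I_c\,\omega=I_0\omega+m\,p^+\times(\omega\times p^-).
$$

This is the angular momentum about the new foot of a locked rotation $\omega$ about the old foot. Define

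$$
\mathcal D=\kappa\left(1-\frac{b\cdot(\sigma^+-m\,p^+\times v)}{\nu}\right),\qquad
\kappa=\frac{\det I_c}{\det I^-},\quad b=(I^+)^{-1}(n\times\ell).\tag{4}
$$

In the plane, write $p^+=(p_x^+,H)$ and $v=(v_x,-\nu)$. Then $b=L/I^+$, $p^+\times v=Hv_x+p_x^+\nu$ and $I_c=I^++mLp_x^+$. Hence (4) reduces to (1).

### B. Hybrid zero dynamics

We recall the planar theory of [2]. Let $q(s)$ be an embedded curve, and suppose that the angular momentum $j(s)$ of the velocity $q'(s)$ is positive. The curve can then be imposed as a virtual constraint. Along it $\sigma=j\dot s$, so (2) gives

$$
d(\sigma^2/2)=j\,(m\,p\times\mathbf g)\,ds.
$$

The constraint is hybrid invariant if $\Delta$ carries its final point and tangent direction to its initial ones. The restricted Poincaré map for $\zeta=(\sigma^-)^2/2$ is then

$$
\zeta\mapsto\delta_z^2\zeta+\int j\,(m\,p\times\mathbf g)\,ds,\qquad \delta_z=\sigma^+/\sigma^-.\tag{5}
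$$

A gait on this HZD is exponentially stable exactly when $\delta_z^2<1$.

### C. Time based feedback laws

Let $t$ be the time since the last strike. Let $\phi_d(t)$ be the joint trajectory of the gait, extended smoothly past $T$, and put $e=\phi-\phi_d(t)$. We consider the PD law

$$
u=u_0(t)-\epsilon^2K_pe-\epsilon K_d\dot e,\tag{6}
$$

where $K_p,K_d$ are fixed symmetric positive definite matrices and $u_0$ is any fixed smooth feedforward. The law in [1] has $u_0=0$. We also consider time based feedback linearization, which imposes

$$
\ddot e=-\epsilon^2e-2\epsilon\dot e.\tag{7}
$$

In both cases the Poincaré map is denoted by $P_\epsilon$. The next definition covers controllers of any structure.

**Definition 2.** A controller is *$(C,\eta)$-accurate* on a neighborhood $U_0$ of $x^*$ if every step from $U_0$ is well defined and satisfies

$$
\sup|e|^2+\int|e||\dot e|\,dt\le C|e(0)|^2+\eta,\qquad
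\int|e|\,dt\le\eta,\qquad
\sup_{t\ge T/2}(|e|+|\dot e|)\le\eta.
$$

For small $\eta$, the joint error is removed quickly and with bounded overshoot.

## IV. Stability of Walking under Exact Tracking

Substituting $\phi=\phi_d(t)$ in (2) gives the *time based zero dynamics* $\dot z=Z(t,z)$. An early or late strike leaves the joints away from $\phi_d(0)$, and correcting them rotates the body. To account for this, define

$$
\tilde z=(\theta+A(q)e,\ \sigma).
$$

By (2), the derivative of the first component is $(IE)^{-1}\sigma-A\dot\phi_d+\dot Ae$. Therefore, while $(z,e)$ stays near the gait,

$$
\dot{\tilde z}=Z(t,\tilde z)+O(|e|+|e||\dot e|).\tag{8}
$$

We use three maps:

- $\mathcal B$ sends a post-impact state to $\tilde z(0)$.
- $\mathcal F$ is the flow of $Z$ from time $0$ to time $T$.
- $\mathcal G$ continues the zero dynamics from time $T$, forward or backward, to the strike, and returns the full state there.

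The ideal Poincaré map is $\mathcal G\circ\mathcal F\circ\mathcal B\circ\Delta$. Let $W$ be its derivative at $x^*$. Along the gait, put

$$
\Phi=D\mathcal F,\qquad S=D(\mathcal B\circ\Delta\circ\mathcal G).
$$

The nonzero eigenvalues of $W$ are those of the $2r\times2r$ matrix $\Phi S$.

**Lemma 1.** $\det(\Phi S)=\mathcal D$.

*Proof.* With the joint motion prescribed, the zero dynamics is a time dependent Hamiltonian system in the canonical variables $(\theta,E^T\sigma)$. Its flow preserves the canonical volume form. So does relabeling, which at fixed $\phi$ is a point transformation. In the tangent coordinates $(\omega,\delta\sigma)$, where $\omega=E\,\delta\theta$, this form is the standard one.

The map $D\mathcal B$ keeps the variation of the angular momentum. It sends a configuration variation $\delta q$ to the rotation $E(\delta\theta+A\,\delta\phi)$. This is the locked rotation that has the same angular momentum as $\delta q$ when the new foot is pinned. The description is invariant under relabeling, so it suffices to compute $\det S$ with relabeling omitted.

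A variation $(\omega,\delta\sigma)$ at time $T$ raises the swing foot by $n\cdot(\omega\times\ell)$. The strike is therefore delayed by

$$
\delta T=\frac{n\cdot(\omega\times\ell)}{\nu}=-\frac{(n\times\ell)\cdot\omega}{\nu}.\tag{9}
$$

The strike posture changes by the rotation $\omega$ together with $\dot q^-\delta T$.

With the new foot pinned, the generalized velocity $\dot q^-$ describes the true pre-impact motion minus the translation $v$. Its angular momentum about that foot is $\sigma^+-m\,p^+\times v$. The orientation component of $S$ is thus

$$
\omega\mapsto\omega+(I^+)^{-1}(\sigma^+-m\,p^+\times v)\,\delta T.
$$

It does not involve $\delta\sigma$, so $S$ is block lower triangular. By (9), this block is a rank one perturbation of the identity, and its determinant is the bracket in (4).

For the other diagonal block, take $\omega=0$. The strike time, posture and joint velocities are unchanged. The velocity changes by the locked rotation $(I^-)^{-1}\delta\sigma$ about the old foot. Conservation of angular momentum at impact gives $\delta\sigma^+=I_c(I^-)^{-1}\delta\sigma$. This block has determinant $\kappa$. ∎

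In particular, the spectral radius of $W$ is at least $|\mathcal D|^{1/(2r)}$.

## V. A Lower Bound on the Foot Strike Speed

### A. Main theorem

**Theorem 1.** *Let a gait of a planar or spatial point-foot biped satisfy $|\mathcal D|>1$.*

*(a) For either law (6) or (7), there is a neighborhood $U$ of $x^*$ in the strike surface such that, for all sufficiently large $\epsilon$, almost every state in $U$ leaves $U$ under iteration of $P_\epsilon$. In particular, $U$ contains no stable periodic orbit of any period.*

*(b) Given $C$ and $U_0$, there are a neighborhood $U$ of $x^*$ and a constant $C'$ with the following property. For all sufficiently small $\eta>0$ and every $(C,\eta)$-accurate controller, some state within $C'\eta$ of $x^*$ leaves $U$.*

*The remaining case $|\mathcal D|\le1$ requires*

$$
|v|\ \ge\ \frac{|\kappa|\,|b\cdot\sigma^+|}{1+|\kappa|+m|\kappa|\,|b\times p^+|}.\tag{10}
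$$

**Remark 1.** In the plane, suppose that $L,H,I_c,\sigma^+$ are positive. Put

$$
V=\frac{\sigma^+}{mH},\qquad \Gamma_\pm=\frac{I^+I^-\pm I_c^2}{mHLI_c}.
$$

By (1), the condition $|\mathcal D|\le1$ is exactly

$$
-\Gamma_-\,\nu\ \le\ V-v_x\ \le\ \Gamma_+\,\nu.\tag{11}
$$

The foot velocity must lie in a wedge whose apex is the forward velocity $V$. Hence $|v|\ge V/\sqrt{1+\Gamma_+^2}$.

The proof needs two lemmas. The first is proved in the Appendix.

**Lemma 2.** *(a) For (6) or (7), there is a $C^2$ map $\mathcal B_\infty$, with the same value and derivative as $\mathcal B$ at $\Delta(x^*)$, such that*

$$
P_\epsilon\to\mathcal G\circ\mathcal F\circ\mathcal B_\infty\circ\Delta
$$

*in $C^1$ on a fixed neighborhood of $x^*$. The same neighborhood and the same $\mathcal B_\infty$ serve for every smooth reference that is sufficiently $C^1$-close to $\phi_d$ and has the same initial value, with $\mathcal F,\mathcal G$ built from that reference.*

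*(b) For $u=-\epsilon K_d(\dot e+Qe)$, with $Q$ a constant matrix, the Poincaré map converges in $C^1$ near $x^*$. The limit is obtained by solving (2) and $\dot e=-Qe$ from the post-impact values of $(z,e)$.*

**Lemma 3.** *Use coordinates on the strike surface with $x^*=0$. For small $|x|$ and $\eta$, a $(C,\eta)$-accurate controller sends $x$ to a state $x'$ with*

$$
|x'-Wx|\le C_1(|x|^2+\eta),
$$

*where $C_1$ depends only on the robot, the gait and $C$.*

*Proof.* We have $|e(0)|=O(|x|)$. By Definition 2, $e$ stays small, and the integral of the error term in (8) is $O(|x|^2+\eta)$. Gronwall's inequality keeps $\tilde z$ within this distance of the solution of the zero dynamics that starts at $\mathcal B(\Delta x)$. In particular, the motion stays in the region where (8) holds.

For $t\ge T/2$ we also have $|e|+|\dot e|\le\eta$, so the same estimate holds for the full state. By transversality it holds for the strike time. Thus $x'$ is within $O(|x|^2+\eta)$ of the value of the ideal Poincaré map, which is $Wx+O(|x|^2)$. ∎

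### B. Proof of main theorem

Take $x^*=0$. By Lemma 1, $W$ has spectral radius greater than one. Write $y=y_u+y_s$, where $y_u$ lies in the spectral subspace of the eigenvalues of largest modulus and $y_s$ lies in the complementary one. Choose norms and constants $1<\lambda_2<\lambda_1$ such that

$$
|Wy_u|\ge\lambda_1|y_u|,\qquad |Wy_s|\le\lambda_2|y_s|,\qquad |y|=\max(|y_u|,|y_s|).
$$

Put $\lambda=(\lambda_1+\lambda_2)/2$ and $\beta=(\lambda_1-\lambda_2)/2$. Then

$$
|y_s|\le|y_u|,\quad |y'-Wy|\le\beta|y|
\quad\Longrightarrow\quad
|y'_s|\le\lambda|y|\le|y'_u|.\tag{12}
$$

(a) By Lemma 2, there is a ball $U$ on which $\|DP_\epsilon-W\|\le\beta$ for all large $\epsilon$. Take two distinct points of $U$ whose difference has $y_s=0$. By (12), their distance grows by a factor of at least $\lambda$ at each step while both remain in $U$. They cannot both remain forever.

The Borel set of states that never leave $U$ therefore meets each translate of the subspace $y_s=0$ in at most one point. It has measure zero by Fubini's theorem.

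(b) Let $U\subset U_0$ be a ball on which Lemma 3 applies, of radius at most $\beta/(2C_1)$. Start with $x_s=0$ and $|x_u|=2C_1\eta/\beta$. For every state of $U$ with at least this norm, the error in Lemma 3 is at most $\beta|x|$. By (12), the norm grows geometrically until the state leaves $U$.

Finally, $|\mathcal D|\le1$ and (4) give

$$
|\kappa||b\cdot\sigma^+|\le(1+|\kappa|)\nu+m|\kappa||b\times p^+||v|.
$$

Since $\nu\le|v|$, this proves (10). ∎

**Remark 2.** For a spatial robot on level ground, the escape in (a) is not a drift of the heading. The maps descend to the quotient by rotations about $n$. This removes one eigenvalue of modulus one, and the same proof applies on the quotient.

### C. Consequences for the ISS approach

**Corollary 1.** *Suppose that $|\mathcal D|>1$ and that a state based feedback $u_{\rm IO}$ makes $x^*$ e-ISS. There are $\delta>0$ and a neighborhood $U'$ of $x^*$ such that, for all large $\epsilon$ and almost every initial state in $U'$, the law (6) gives $\|u-u_{\rm IO}\|_\infty\ge\delta$.*

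*Proof.* Regard the motion as a response of the state based loop to $d=u-u_{\rm IO}$. For small $U'$ and $\delta$, Definition 1 keeps all strikes in $U$ whenever $\|d\|_\infty<\delta$. Apply Theorem 1(a). ∎

For these gaits, raising $\epsilon$ cannot deliver Assumption 2 of [1]. The next result shows that stability of the HZD does not exclude them.

**Proposition 1.** *Consider a planar gait with an embedded configuration path, $\sigma>0$ and $\delta_z<1$. Suppose that $\sigma^-,\sigma^+,v_x,\nu$ are independent linear functions of $\dot q$ at the strike posture. Prescribe any foot velocity $\bar v$ with positive downward component. There are gaits with the same strike posture and the same $\delta_z$ whose paths and angular momenta converge to the original ones, and whose foot strike velocities converge to $\bar v$. If $LI_c\ne0$, then $|\mathcal D|$ can be made arbitrarily large in this way.*

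*Proof.* Choose a generalized velocity $w^-$ with zero angular momentum about both feet, such that $\dot q^-+w^-$ has foot velocity $\bar v$. Its image $w^+$ under the impact has zero angular momentum about the new stance foot. Let $\chi$ be smooth and compactly supported, with $\chi(s)=s$ near zero. With $q^*$ the original path, set

$$
q_\eta(s)=q^*(s)+\eta\chi(s/\eta)\,w^++\eta\chi((s-T)/\eta)\,w^-,\qquad 0\le s\le T.
$$

The endpoints are unchanged, and the impact sends the final tangent to the initial one. The function $j$ changes by $O(\eta)$ and keeps its end values, so $\delta_z$ is unchanged.

Near each endpoint, the angular momentum covector at that endpoint defines a linear function that increases strictly along $q_\eta$. Together with uniform convergence, this shows that the curve is embedded for small $\eta$.

The integral in (5) and its partial integrals converge. Hence the fixed point converges, $\sigma$ remains positive, and $\dot s=\sigma/j\to1$ uniformly. The last assertion follows from (1) by taking $\bar v$ vertical and small. ∎

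## VI. Sharpness and the Role of the Gains

This section concerns planar robots. Call a gait *upright* if $L\ne0$ and $p\cdot\mathbf g<0$ throughout the step. The linearized zero dynamics is

$$
\delta\dot\theta=\delta\sigma/I,\qquad \delta\dot\sigma=-m(p\cdot\mathbf g)\,\delta\theta.
$$

Both coefficients are positive for an upright gait, so $\Phi_{12}>0$. Since $S$ is lower triangular,

$$
\det(\Phi S)=S_{11}S_{22},\qquad
\operatorname{tr}(\Phi S)=\Phi_{11}S_{11}+\Phi_{12}S_{21}+\Phi_{22}S_{22}.\tag{13}
$$

### A. The condition is sharp

**Theorem 2.** *Let an upright planar gait satisfy $|\mathcal D|<1$. Suppose that $\sigma^-$ and $\sigma^+$ are independent linear functions of $\dot q$ at the strike posture. Fix $K_p,K_d,u_0$ and $\rho>0$. There is a smooth reference, within $\rho$ of $\phi_d$ in $C^1$, such that for all large $\epsilon$ the law (6) has an e-ISS fixed point within $\rho$ of $x^*$. Its multipliers have modulus less than $\sqrt{|\mathcal D|}+\rho$.*

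*Proof.* For a constant vector $a$, define $\mathcal G_a$ using the reference $\phi_d+\frac12a(t-T)^2$. To first order, its only effect is to add $a\,\delta T$ to the joint velocity at strike. By (9), it changes $S$ only in the entry $S_{21}$, by

$$
-\frac L\nu\,\frac{\partial\sigma^+}{\partial\dot\phi}\,a,
$$

where the derivative is taken at fixed $q$ and $\sigma^-$. This derivative is nonzero by the independence assumption. By (13), we can choose $a$ so that the trace vanishes. The map $\mathcal G_a\circ\mathcal F\circ\mathcal B_\infty\circ\Delta$ then fixes $x^*$ and has spectral radius $\sqrt{|\mathcal D|}$ there.

Let $\chi$ be smooth and compactly supported, with $\chi(s)=s^2/2$ for $|s|\le1$. Use the reference

$$
\phi_d(t)+\eta^2\chi((t-T)/\eta)\,a.
$$

It is $O(\eta)$-close to $\phi_d$ in $C^1$. The zero dynamics changes by $O(\eta)$ on a time interval of length $O(\eta)$, so its flow $\mathcal F_\eta$ is $O(\eta^2)$-close to $\mathcal F$ in $C^1$. Therefore $\mathcal G_a\circ\mathcal F_\eta\circ\mathcal B_\infty\circ\Delta$ has a fixed point at distance $O(\eta^2)$ from $x^*$, with spectral radius tending to $\sqrt{|\mathcal D|}$.

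Its strike time is $T+O(\eta^2)$. This lies inside the interval $|t-T|<\eta$, where the new reference agrees with the one defining $\mathcal G_a$. Near the fixed point, the map is therefore the limit in Lemma 2(a) for the new reference. Fix a small $\eta$. By $C^1$ convergence, the attracting fixed point persists for large $\epsilon$. ∎

### B. A gait that no PD gains stabilize

Theorem 1 concerns fast tracking. The next example excludes all gains, including low and lightly damped ones. It is a variant of the simplest walking model [13].

**Theorem 3.** *For every $\Lambda>1$ there are a two-link walker on a ramp, a gait that is exponentially stable on its HZD, and $\rho>0$ with the following property. Take any $k_p,k_d\ge0$ and any smooth $u_0$, and apply*

$$
u=u_0(t)-k_pe-k_d\dot e.
$$

*Every one-step periodic solution whose period, state trajectory and torque at strike are within $\rho$ of those of the gait has a multiplier of modulus greater than $\Lambda$. In particular, with exact feedforward the gait is unstable for all gains.*

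*Proof.* **The robot and the gait.** Normalize leg length, total mass and gravity to one. Each leg has its center of mass at the hip and moment of inertia $J$ about it. The ramp has slope angle $\gamma$. Let $\theta,\psi$ be the stance and swing leg angles from the ramp normal, and let $\phi=\psi-\theta$. Then

$$
(1+J)\ddot\theta=\sin(\theta+\gamma)-u,\qquad J\ddot\psi=u.
$$

At a strike with $\theta=-\psi=\alpha$, the angles are exchanged and

$$
(1+J)\dot\theta^+=\cos(2\alpha)\,\dot\theta^-+J\dot\psi^-,\qquad \dot\psi^+=\dot\theta^-.
$$

Fix $\alpha\in(0,\pi/4)$ and $s\in(-1,0)$, and put $c=\cos2\alpha$. Impose $\psi=\Psi(\theta)$, where $\Psi$ is the cubic with

$$
\Psi(\pm\alpha)=\mp\alpha,\qquad \Psi'(\alpha)=s,\qquad \Psi'(-\alpha)=\frac{1+J}{c+Js}.
$$

For small $J$ this constraint is hybrid invariant, $j=1+J+J\Psi'>0$, and

$$
\delta_z=\frac{c+J+Js}{1+J+Js}\in(0,1).
$$

At $J=0$ the energy $\mathcal E=\frac12\dot\theta^2+\cos(\theta+\gamma)$ is constant during a step. The fixed point of (5) has

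$$
\mathcal E=\cos(\alpha+\gamma)+\frac{2\sin\alpha\sin\gamma}{1-c^2}.
$$

This is below one at $\gamma=0$ and above one at $\gamma=\alpha$. Let $\gamma_0$ be the largest root of $\mathcal E=1$ in $(0,\alpha)$. For $\gamma\in(\gamma_0,\alpha)$ the gait exists, and by (5) it persists for small $J>0$. As $\gamma\downarrow\gamma_0$ with $J=0$, the period tends to infinity. The strike state and acceleration converge, and the limits of $\dot\theta^\pm$ are positive.

**A comparison that is uniform in the gains.** Use the coordinates $(\vartheta,\phi)$, where $\vartheta=\theta+J\phi/(1+2J)$. The variational equations along any solution are

$$
\delta\ddot\vartheta=\frac{\cos(\theta+\gamma)}{1+2J}\,\delta\theta,\qquad
\delta\ddot\phi+k_2\,\delta\dot\phi+k_1\,\delta\phi=-\frac{\cos(\theta+\gamma)}{1+J}\,\delta\theta,\tag{14}
$$

with $(k_1,k_2)=\frac{1+2J}{J(1+J)}(k_p,k_d)$. Regard $k_1,k_2\ge0$ as the parameters, so that (14) also makes sense at $J=0$.

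Let $X$ be the transition matrix of (14) over a step, in position and velocity blocks. Let $\Xi$ be the derivative of the map that continues a solution to the strike and applies the impact. It depends on the strike state and acceleration, but not otherwise on the gains. Its block $\Xi_{12}$ vanishes, because the strike condition involves only positions. Hence

$$
\operatorname{tr}DP=\operatorname{tr}(\Xi_{11}X_{11}+\Xi_{21}X_{12}+\Xi_{22}X_{22}).\tag{15}
$$

The block $X_{21}$, which is unbounded in the gains, does not appear.

Let $f,g$ solve $\ddot y+k_2\dot y+k_1y=0$ with initial data $(1,0)$ and $(0,1)$. Since $\dot y^2+k_1y^2$ is nonincreasing,

$$
|f|\le1,\qquad |\dot g|\le1,\qquad |g(t)|\le t.\tag{16}
$$

Variation of constants turns (14) into a Volterra equation for the positions, with kernel and forcing bounded independently of the gains. By Gronwall's inequality, the three blocks in (15) depend continuously on $J$ and $\theta(\cdot)$, uniformly in the gains.

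They are also continuous in $T$, uniformly in the gains, once the terms $f(T)$ and $\dot g(T)$ are subtracted. For $X_{11}$ and $X_{12}$ this holds because $g$ is 1-Lipschitz. For $X_{22}$, write the integral term as $\int_0^T\dot g(t)R(T-t)\,dt$, where $R$ is the last right side in (14). This function is uniformly Lipschitz when the initial position variation is zero.

Consequently, for fixed $\gamma$, small $J$ and then small $\rho$, the trace (15) differs from its value for the $J=0$ gait by at most $1+4\|\Xi\|$. This bound stays finite as $\gamma\downarrow\gamma_0$.

**The trace at $J=0$.** The post-impact states form a surface parameterized by $(\alpha,\mathcal E)$. The next values satisfy

$$
\mathcal E'=\cos^2(2\alpha')\,[\mathcal E-\cos(\alpha'+\gamma)]+\cos(\alpha'-\gamma).
$$

The trace is therefore $\partial_\alpha\alpha'+c^2+\beta\,\partial_{\mathcal E}\alpha'$, where

$$
\beta=-2c\sin(2\alpha)(\dot\theta^-)^2+c^2\sin(\alpha+\gamma)-\sin(\alpha-\gamma).
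$$

At $\gamma_0$ we have $\dot\theta^-=2\sin\frac{\alpha+\gamma}2$ and $c\dot\theta^-=2\sin\frac{\alpha-\gamma}2$. The last two terms of $\beta$ then sum to

$$
c\dot\theta^-\left(c\cos\tfrac{\alpha+\gamma}2-\cos\tfrac{\alpha-\gamma}2\right)<0.
$$

Thus $\beta$ has a negative limit.

Put $y=\delta\theta$. Linearizing the strike condition $2\theta+\phi=0$ gives

$$
(1+s)\,\delta\alpha'=(s-1)\,y(T)-\delta\phi(T).\tag{17}
$$

Here $\ddot y=\cos(\theta+\gamma)\,y$, and $\cos(\theta+\gamma)\ge c$. If $y$ has one sign and the initial variations are bounded, then (16) gives

$$
|\delta\phi(T)|\le\int_0^T(T-t)|\ddot y|\,dt+O(T)=|y(T)|+O(T).
$$

For variation of $\alpha$ at fixed $\mathcal E$, the solution is $y=-\dot\theta/\dot\theta^+$. It is negative and bounded, so $\partial_\alpha\alpha'=O(T)$.

For variation of $\mathcal E$, we have $y(0)=0$ and $\dot y(0)=1/\dot\theta^+$. Hence $y(t)\ge\sinh(\sqrt c\,t)/(\sqrt c\,\dot\theta^+)$, and (17) gives

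$$
(1+s)\,\partial_{\mathcal E}\alpha'\le s\,y(T)+O(T).
$$

Since $s$ and $\beta$ are negative, the trace tends to $+\infty$ as $\gamma\downarrow\gamma_0$, uniformly in the gains. Choose $\gamma$, then $J$, then $\rho$, so that (15) exceeds $3\Lambda$. The Poincaré map has dimension three, and the theorem follows. ∎

### C. Coupled gains with overshoot

With more joints, a controller can turn a timing error into a large, brief joint motion. Linearizing (8) along the gait gives

$$
\delta\dot{\tilde z}=\partial_zZ\,\delta\tilde z+Y(t)e,
$$

where $Y(t)$ has two rows and one column per joint.

**Theorem 4.** *Let an upright planar gait satisfy $\dot\phi_d(T)\ne0$ and $\operatorname{rank}Y(0)=2$. For every $\rho\in(0,1)$ there are constant symmetric positive definite gains for which time based PD control, without feedforward, has a fixed point within $\rho$ of $x^*$ with all multipliers of modulus less than $\rho$. No condition on $\mathcal D$ or on the HZD is needed.*

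*Proof.* Let $e_0\ne0$ be the image of $\dot\phi_d(T)$ under relabeling. To first order, a step that ends with $e=\dot e=0$ starts the next one with $e=e_0\,\delta T$, where $\delta T=-L\,\delta\theta/\nu$.

Suppose that $Y(0)\xi\,\delta T$ is added to $\tilde z$ at the start of each step, for a constant vector $\xi$. By the rank assumption, this can give the first column of $S$ any value. By (13), the choice

$$
S_{11}=0,\qquad S_{21}=-\Phi_{22}S_{22}/\Phi_{12}
$$

makes $\Phi S$ nilpotent. Perturb $\xi$ so that it is linearly independent of $e_0$, keeping the spectral radius below $\rho$.

Choose a row vector $w$ with $we_0=1$ and $w\xi=0$. Set $Q=a\mathbf 1-a^2\xi w$ for a scalar $a>0$. Then

$$
\exp(-Qt)=\exp(-at)\,(\mathbf 1+a^2t\,\xi w).
$$

Impose $\dot e=-Qe$ and let $a\to\infty$. The function $a^2t\exp(-at)$ tends to a unit impulse at zero. Hence the linear map from $(\delta\tilde z,e)$ at time $0$ to $(\delta\tilde z,e,\dot e)$ at time $T$ converges to

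$$
(\delta\tilde z,e)\mapsto\big(\Phi(\delta\tilde z+Y(0)\xi\,we),\,0,\,0\big).
$$

This realizes the required addition. For large $a$, the resulting Poincaré map has spectral radius below $\rho$ at $x^*$.

All eigenvalues of $Q$ equal $a$. A small perturbation makes them distinct and positive, so that $Q=R^{-1}\Sigma R$ with $\Sigma$ positive diagonal. Put $K_d=R^TR$ and $K_p=R^T\Sigma R=K_dQ$. By Lemma 2(b), the gains $\epsilon K_p,\epsilon K_d$ have the stated property for large $\epsilon$. ∎

## VII. Results and Conclusions

**A check of the formula.** For the walker of Theorem 3 at $J=0$, formula (1) gives $\mathcal D=c(1-s)/(1+s)$. Directly, exact tracking means $\delta\phi(T)=0$ in (17). Then $\partial_\alpha\alpha'=(1-s)/(c(1+s))$, and the determinant $c^2\partial_\alpha\alpha'$ has the same value.

**Size of the bound.** Take $H=0.9$ m, $L=0.5$ m and $V=1$ m/s. Place the center of mass midway between the feet and neglect $I_0$. Then $\Gamma_+\approx3.92$, and (11) requires a foot strike speed of about $0.25$ m/s or more. A vertical landing at $0.05$ m/s gives $\mathcal D\approx-8.1$, so the high gain limit has a multiplier of modulus at least $2.8$.

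**Conclusions.** The smallness assumption in the ISS theorem of [1] cannot be replaced by stability of the zero dynamics and high gain. For point-foot robots that track joint references on a resetting clock, high gain requires $|\mathcal D|\le1$. For nondegenerate upright planar gaits, the strict inequality is also sufficient after an arbitrarily small change of the reference. Other gains need not help (Theorem 3), although coupled gains with overshoot can (Theorem 4).

These results do not cover DURUS itself, which has flat feet, springs and a double support phase. They also leave open the boundary case $|\mathcal D|=1$ and sharpness in three dimensions.

## Appendix: Proof of Lemma 2

We use Fenichel's theorem [12] in the normal form described in [14]. Consider a smooth family of vector fields with parameter $\mu$. Suppose that at $\mu=0$ it has a manifold of equilibria whose normal eigenvalues have negative real parts. Fix a compact contractible piece of this manifold and a finite order of smoothness $k$.

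For small $\mu$, the piece persists as a locally invariant slow manifold, and a fixed neighborhood carries an invariant fibration over it. Both are $C^k$ jointly in the point and $\mu$. In the associated coordinates,

$$
\zeta'=\mu F(\zeta,\mu),\qquad y'=G(\zeta,y,\mu)\,y,\tag{18}
$$

where $G(\zeta,0,0)$ is Hurwitz. We take $k$ large.

(a) Put $\mu=1/\epsilon$ and $w=\mu\dot e$, and let a prime denote $\mu\,d/dt$. Under (6), equations (2) and (3) become

$$
t'=\mu,\qquad e'=w,\qquad \theta'=-Aw+O(\mu),\qquad \sigma'=O(\mu),
$$

$$
\mathcal Mw'=-K_pe-K_dw+O(|w|^2)+O(\mu).
$$

These equations are smooth at $\mu=0$, because $N$ is at most quadratic in $\dot\phi$. Under (7), the last equation is $w'=-e-2w$. In both cases $e=w=0$ is a manifold of equilibria at $\mu=0$. Its normal linearization is a mechanical system with positive definite mass, damping and stiffness, so it is Hurwitz. Apply the theorem to a tube around the gait.

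The slow manifold is parameterized by $(t,z)$, and on it $e=\mu\bar e(t,z,\mu)$. By (18), the slow flow is regular in the original time. Hence $e$ and $\dot e$ are $O(\mu)$ in $C^1$, and by (2) the slow flow converges in $C^1$ to the zero dynamics. The clock $t$ is constant on each fiber, since $t'=\mu$.

By (18) and its variational equation, $y$ and its first derivatives are exponentially small in $1/\mu$ for $t\ge T/2$. This absorbs the powers of $1/\mu$ needed to return to the original variables.

A step starts at $(t,z,e,w)=(0,z^+,e^+,\mu\dot e^+)$. The base point of its fiber converges in $C^1$ to the limit point of the $\mu=0$ motion from $(0,z^+,e^+,0)$. Define $\mathcal B_\infty$ to be the $z$ component of this limit point. The convergence holds on any compact set attracted to the interior of the tube at $\mu=0$, because a bounded fast time brings that set into the neighborhood where (18) applies.

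The $\mu=0$ motion depends on the reference only through $\phi_d(0)$. Its linearization conserves $\delta\sigma$ and $\delta\theta+Ae$. Thus $\mathcal B_\infty$ and $\mathcal B$ have the same value and derivative at $\Delta(x^*)$.

The state therefore converges in $C^1$, as a function of time and initial state, throughout the strike window. The limiting motion crosses the ground transversally, for $\phi_d$ and for every sufficiently $C^1$-close reference. The implicit function theorem gives the convergence of the Poincaré maps.

(b) Put $w=\dot e+Qe$. In fast time,

$$
w'=-\mathcal M^{-1}K_dw+O(\mu),\qquad (t,z,e)'=O(\mu).
$$

At $\mu=0$, the variable $w$ decays exponentially and $(t,z,e)$ is constant. The limiting slow flow is (2) with $\dot e=-Qe$. The argument of part (a) completes the proof. ∎
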